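\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Structured Stochastic Linear Bandits:\\ Separating the Dimension from the Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear bandits in $\R^p$ whose unknown parameter has $s$ nonzero groups of size $m$, or is a $d_1\times d_2$ matrix of rank $s$, in which case $m=d_1+d_2$. The Gaussian width bound of Johnson, Sivakumar and Banerjee gives regret $\Ot(\sqrt{smpT})$. We prove the bound $\Ot(\chi(\sqrt{sp}+sm)\sqrt T)$, where $\chi$ is a geometric constant of the decision set. No lower bound on the signal is needed. For group sparsity, $\chi\le2$ whenever groups can be switched off, as in $L_q$ balls, hypercubes and packing polytopes. For matrices, $\chi=1$ on every orthogonally invariant convex set. In both cases $\chi=O(1)$ on bodies whose curvatures are comparable. On these sets the regret improves by a factor of order $\min\{\sqrt m,\sqrt{p/(sm)}\}$, up to logarithms, and a lower bound on the Euclidean ball shows that the new rate is optimal. The same rate holds on any convex body containing a ball of constant radius if the parameter has $s$ components of comparable strength and unit norm.
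\end{abstract}

\section{Introduction}

A stochastic linear bandit is played for $T$ rounds on a decision set $\cX\subset\R^p$. In round $t$ the learner picks $x_t\in\cX$ and sees the loss $\ell_t=\ip{x_t}{\theta^*}+\eta_t$, where $\theta^*$ is unknown and $\eta_t$ is noise. The learner is judged by the pseudo regret
\[
R_T=\sum_{t=1}^T\ip{x_t}{\theta^*}-T\min_{x\in\cX}\ip{x}{\theta^*}.
\]
Johnson, Sivakumar and Banerjee~\cite{jsb} describe the structure of $\theta^*$ through a norm $R$. Their main theorem states that
\begin{equation}\label{eq:old}
R_T=\Ot\big(\psi\,w(\Omega_R)\sqrt{pT}\big),
\end{equation}
where $w(\Omega_R)$ is the Gaussian width of the unit ball of $R$, $\psi$ is a norm compatibility constant, and $\Ot$ hides logarithms. For $s$ active groups of size $m$, and for rank $s$ with $m=d_1+d_2$, this is $\Ot(\sqrt{smpT})$.\footnote{We treat the restricted eigenvalue constant of~\cite{jsb} as absolute. Their low-rank example puts the number of columns in place of the ambient dimension. We evaluate their theorem with $p=d_1d_2$.} Each of the $sm$ degrees of freedom is thus multiplied by the ambient dimension. This is necessary for sparse vectors. We show that it can be avoided for groups and matrices on broad classes of decision sets.

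Our algorithm has two distinguishing features. First, it locates the important groups or singular subspaces by an adaptive search before it estimates any coefficient. The search is much cheaper than regression on a fixed design. Second, it makes each measurement of the search by playing two nearly optimal decisions and subtracting their losses. Weak components can therefore be sought late in the game at small cost, which removes the need for a minimum signal strength.

\textbf{Overview of Results.} Our main bound is
\begin{equation}\label{eq:new}
R_T=\Ot\big(\chi(\sqrt{sp}+sm)\sqrt T\big),
\end{equation}
where $\chi$ is a \emph{chord constant} of $\cX$ (Definition~\ref{def:chord}). For every rotation invariant group or matrix norm, this replaces the factor $\sqrt p$ in~\eqref{eq:old} by $\chi(\sqrt{p/m}+\psi w(\Omega_R))$. For matrix norms the first summand can be dropped. We bound $\chi$ for symmetric, downward closed and curved decision sets, prove a problem dependent version, and give a matching lower bound on the Euclidean ball. A further theorem covers every convex body, in terms of its inradius and the signal strength.

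The improvement has limits. It concerns group and matrix structure, which include all four examples of~\cite{jsb}, and not arbitrary norms. When $\chi$ is large and nothing is known about the signal strength, we do not improve~\eqref{eq:old} at long horizons. We make no claim of computational efficiency.

\subsection{Previous Works}

Without structure, the minimax regret is of order $p\sqrt T$ up to logarithms~\cite{dhk,aps11}. For $s$-sparse parameters, \cite{aps12} obtained $\Ot(\sqrt{spT})$, and a matching lower bound appears in~\cite[Chapter 24]{ls}. Bounds of order $T^{2/3}$ with weaker dependence on $p$ hold when the decision set supports a well-conditioned design~\cite{hlw}. For group sparsity, \cite{lbh} gave a $T^{2/3}$ bound in a contextual model, and \cite{kekp} gave a $T^{3/4}$ bound for one active group under an eigenvalue condition. We know of no published $\sqrt T$ bound that improves the group size dependence of~\eqref{eq:old} uniformly in $\theta^*$, even on the ball.

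For $d\times d$ matrices of rank $s$, \cite{jwwn} proposed estimating the singular subspaces and then running an almost low-dimensional bandit. Lu, Meisami and Tewari~\cite{lmt} proved an $\Ot(d^{3/2}\sqrt{sT})$ bound on general sets and an $\Omega(sd\sqrt T)$ bound on the Frobenius ball. They conjectured that the former is the right order for small rank. The methods of~\cite{khl,jzj} explore with a fixed design, and their $\sqrt T$ bounds depend on a design constant and on the smallest nonzero singular value $\sigma_s$.

The closest works exploit adaptivity on particular sets. Lattimore and Hao~\cite{lh} obtained $\Ot(d\sqrt T)$ for bandit phase retrieval. Huang et al.~\cite{huang} brought the noisy power method of~\cite{hp} to bandits. On the Frobenius ball they obtained $\Ot(d\sqrt{sT}/\sigma_s)$, and $\Ot((sdT)^{2/3})$ without a condition on $\sigma_s$. Our bound is $\Ot(sd\sqrt T)$ without such a condition, on every orthogonally invariant convex set. The use of power iterations is their idea. Maiti, Xu and Jamieson~\cite{mxj} showed that repeating a few random directions estimates a Euclidean norm cheaply, and applied this to best arm identification. Our group search rests on the same principle. It also uses random signs to test many coordinates at once, as in~\cite{cm,lcs}, and Levin's dyadic allocation of effort~\cite{gold}. The outer loop is standard phased elimination~\cite[Chapter 22]{ls}.

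Section~\ref{sec:back} relates our two structures to Gaussian width. Section~\ref{sec:set} gives the model and the algorithm, Section~\ref{sec:res} the regret bounds and examples, and Section~\ref{sec:ana} the main argument. The remaining proofs are in the appendix.

\section{Background: Structured Estimation and Gaussian Width}\label{sec:back}

For a norm $R$, let $\Omega_R=\{u:R(u)\le1\}$ and $w(\Omega_R)=\E\sup_{u\in\Omega_R}\ip{\xi}{u}$, where $\xi$ is standard Gaussian. The analysis of norm regularized regression~\cite{nrwy,jsb} uses the restricted error set and its compatibility constant,
\[
E_r=\{u:R(\theta^*+u)\le R(\theta^*)+\tfrac12R(u)\},\qquad \psi=\sup_{u\in E_r\setminus\{0\}}\frac{R(u)}{\|u\|_2}.
\]
We consider two kinds of structure.
\begin{itemize}
\item[(G)] The coordinates are partitioned into groups of size at most $m$. We write $x^{(j)}$ for $x$ with all groups except the $j$th set to zero. The \emph{order} of a vector is its number of nonzero groups.
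\item[(M)] The space is $\R^{d_1\times d_2}$, with $p=d_1d_2$ and $m=d_1+d_2$, and $\|\cdot\|_2$ is the Frobenius norm. The \emph{order} of a matrix is its rank.
\end{itemize}
In case (G), call $R$ \emph{rotation invariant} if all groups have size $m\ge2$ and $R(x)$ depends only on the numbers $\|x^{(j)}\|_2$. In case (M), call $R$ rotation invariant if $p\ge2$ and $R$ depends only on the singular values. Examples are the group lasso, group SLOPE, nuclear, Schatten and spectral $k$-support norms. For all of them, the width controls the order (Appendix~\ref{app:geo}).

\begin{lemm}\label{lem:width}
If $R$ is rotation invariant, then the order of $\theta^*$ is at most $13\,\psi^2w^2(\Omega_R)/m$.
\end{lemm}

\section{Structured Bandits: Model and Algorithm}\label{sec:set}

\subsection{Problem Setting}

The learner knows $\cX$, the horizon $T\ge2$, the kind of structure, and a confidence level $\delta\in(0,1)$. The letters $C,c$ denote positive absolute constants whose values may change.

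\subsection{Assumptions and Definitions}

\begin{asmp}
The set $\cX$ is compact, convex and contained in the unit Euclidean ball.
\end{asmp}
\begin{asmp}
Given everything the learner has seen or drawn before observing $\ell_t$, the noise satisfies $\E e^{a\eta_t}\le e^{a^2/2}$ for all $a\in\R$.
\end{asmp}
\begin{asmp}\label{as:theta}
We have $\|\theta^*\|_2\le1$, and $\theta^*$ has order at most a known integer $s\ge1$. This integer does not exceed the number of groups in case (G), or $\min\{d_1,d_2\}$ in case (M).
\end{asmp}

Throughout the paper,
\[
\Psi=sp+s^2m^2,\qquad L=\lceil20\log(2pT/\delta)\rceil,
\]
and $\Pi_U$ is the orthogonal projection onto a subspace $U$.

\begin{defn}[Supports]
In case (G), a support $S$ is a set of groups, $|S|$ is its cardinality, and
\[
P_Sx=\sum_{j\in S}x^{(j)},\qquad Q_Sx=\sum_{j\notin S}x^{(j)}.
\]
In case (M), a support is a pair $S=(U,W)$ of subspaces of $\R^{d_1}$ and $\R^{d_2}$, with $|S|=\max\{\dim U,\dim W\}$ and
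\[
P_Sx=\Pi_Ux\Pi_W,\qquad Q_Sx=\Pi_{U^\perp}x\Pi_{W^\perp}.
\]
The support of a matrix consists of its column and row spaces. Supports are joined by taking unions, or sums of subspaces.
\end{defn}

The maps $P_S$ and $Q_S$ are the usual pair of orthogonal projections for a decomposable norm~\cite{nrwy}. They satisfy $P_SQ_S=0$ and $\dim\ker Q_S\le m|S|$.

\begin{defn}[Masks]
In case (G), a \emph{mask off $S$} is a map $g(x)=\sum_{j\notin S}c_jx^{(j)}$ with $|c_j|\le1$. In case (M), it is a map $g(x)=AxB$, where $A=\Pi_{U^\perp}A\Pi_{U^\perp}$ and $B=\Pi_{W^\perp}B\Pi_{W^\perp}$ have operator norm at most one.
\end{defn}

\begin{defn}[Chord constant]\label{def:chord}
A number $\chi\ge1$ is a chord constant of $\cX$ if, for all $x,x'\in\cX$, every support $S$ and every mask $g$ off $S$, there are $y,y'\in\cX$ with
\[
P_Sy=P_Sy'=P_S\frac{x+x'}2,\qquad \chi(y-y')=g(x-x').
\]
This property does not involve $\theta^*$.
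\end{defn}

\begin{defn}[Slices]
An \emph{$S$-slice} is a nonempty set $\cA=\{x\in\cX:P_Sx\in\mathcal C\}$ with $\mathcal C$ closed and convex. Its seminorm is $\|h\|_\cA=\max_{x,x'\in\cA}\ip{x-x'}{h}$.
\end{defn}

\subsection{Algorithm}\label{sec:alg}

Start with $\cA_1=\cX$ and the empty support $S_1$. For $k=1,\dots,\lceil\log_2T\rceil$, first check whether $\cA_k$ contains exactly one extreme point of $\cX$. If so, play that point until the end. Otherwise set $\epsilon_k=2^{-k}$ and perform four steps.
\begin{enumerate}
\item \textbf{Locate.} Run the procedure of Theorem~\ref{th:loc} on $(\cA_k,S_k)$ with accuracy $\epsilon_k$. It returns a support $S'_k\supseteq S_k$.
\item \textbf{Estimate.} Run the procedure of Theorem~\ref{th:est} with accuracy $\epsilon_k$. It returns an estimate $\tilde\theta_k$ of $(I-Q_{S_k'})\theta^*$.
\item \textbf{Restore the structure.} Choose $\hat\theta_k$ of order at most $s$ with $\|\hat\theta_k-\tilde\theta_k\|_{\cA_k}\le2\epsilon_k$, or $\hat\theta_k=0$ if there is none. Let $S_{k+1}$ be $S_k$ joined with the support of $\hat\theta_k$.
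\item \textbf{Eliminate.} Set $\cA_{k+1}=\{x\in\cA_k:\ip{x}{\hat\theta_k}\le\min_{x'\in\cA_k}\ip{x'}{\hat\theta_k}+4\epsilon_k\}$.
\end{enumerate}
Play stops at round $T$. If rounds remain after the last phase, play any surviving point.

\subsubsection{Discussion}

\textbf{Steps 1 and 2.} Both steps use one kind of measurement. Let $\cA$ be an $S$-slice, let $z=x-x'$ with $x,x'\in\cA$, and let $g$ be a mask off $S$. The points $y,y'$ of Definition~\ref{def:chord} have the same image under $P_S$ as $(x+x')/2$, so they lie in $\cA$. Play both and multiply the difference of their losses by $\chi$. The result is
\begin{equation}\label{eq:read}
\ip{g(z)}{\theta^*}+\text{conditionally sub-Gaussian noise with variance proxy }2\chi^2.
\end{equation}
We call this a \emph{reading} of $g(z)$. It takes two rounds, both played in $\cA$. Note that $\|g(z)\|_2\le2$.

\textbf{Steps 3 and 4.} Every constraint added before phase $k$ has a normal vector fixed by $P_{S_k}$. Hence $\cA_k$ is an $S_k$-slice, and readings remain available after elimination. Step~3 guarantees $|S_k|\le s(k-1)\le sL$. Without it, the size of the support could double in every phase in case (M).

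\section{Regret Bounds for Structured Bandits}\label{sec:res}

As in~\cite{jsb}, we state a problem independent and a problem dependent bound. One algorithm achieves both.

\begin{theo}[Problem Independent Regret Bound]\label{th:main}
Let $\chi$ be a chord constant of $\cX$. With probability at least $1-\delta$, the algorithm of Section~\ref{sec:alg} satisfies
\[
R_T\le C\chi L^{5/2}\big(\sqrt{sp}+sm\big)\sqrt T.
\]
Suppose that, in place of $s$, the learner knows a number $\omega\ge\psi\,w(\Omega_R)$ for a rotation invariant norm $R$. With $s$ chosen by Lemma~\ref{lem:width}, the bound is at most
\[
C\chi L^{5/2}\,\omega\big(\sqrt{p/m}+\omega\big)\sqrt T\quad\text{in case (G)},\qquad
C\chi L^{5/2}\,\omega^2\sqrt T\quad\text{in case (M)}.
\]
\end{theo}

\begin{theo}[Problem Dependent Regret Bound]\label{th:gap}
Suppose also that one extreme point of $\cX$ is optimal and every other one is worse by at least $\Delta\in(0,2]$. On the same event,
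\[
R_T\le C\chi^2L^5\,(sp+s^2m^2)/\Delta.
\]
\end{theo}

The next lemma lists decision sets with small chord constants (Appendix~\ref{app:geo}).

\begin{lemm}\label{lem:chi}
The following are chord constants.
\begin{enumerate}
\item[(a)] In case (G), $\chi=1$ if $\cX$ is invariant under changing the sign of any group, or is a product over the groups. If $\cX$ is closed under setting any group to zero, then $\chi=2$.
\item[(b)] In case (M), $\chi=1$ if $A\cX B=\cX$ for all orthogonal $A,B$.
\item[(c)] In both cases, $\chi=a$ if $\cX$ is an ellipsoid whose longest and shortest axes have ratio $a$.
\item[(d)] In both cases, $\chi=\sqrt{2r_2/r_1}$ if $\cX$ is both a union of balls of radius $r_1$ and an intersection of balls of radius $r_2$.
\end{enumerate}
\end{lemm}

Every decision set allowed in~\cite{jsb} has nonempty interior, so it contains a ball. The next result needs nothing else from $\cX$ (Appendix~\ref{app:body}).

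\begin{theo}[General Convex Bodies]\label{th:body}
Suppose that $\cX$ contains a ball of radius $\rho$. Suppose that every nonzero group norm, or singular value, of $\theta^*$ is at least $\lambda/\sqrt s$ for a known $\lambda\in[0,1]$. There is an algorithm for which, with probability at least $1-\delta$,
\[
R_T\le CL^5\min\Big\{\frac1\rho\sqrt{\frac{\Psi T}{\lambda}},\ \Big(\frac{\Psi T^2}{\rho^2}\Big)^{1/3}\Big\}.
\]
For $\lambda=0$ the first expression is read as infinity.
\end{theo}

Under the normalization $\|\theta^*\|_2=1$ of~\cite{jsb}, one can take $\lambda=1$ when $s=1$. For matrices, the $T^{2/3}$ branch is the rate of~\cite{huang}.

\begin{theo}[Lower Bound]\label{th:low}
Let $\cX$ be the unit ball, so that $\chi=1$, and let the noise be standard Gaussian. In case (G), let all groups have size $m$. For every algorithm there is a $\theta^*$ satisfying Assumption~\ref{as:theta} with
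\[
\E R_T\ge c\min\big\{T,(\sqrt{sp}+sm)\sqrt T\big\}.
\]
\end{theo}

This combines two known arguments (Appendix~\ref{app:low}). Together with Theorem~\ref{th:main} at $\delta=1/T$, it determines the minimax regret up to logarithms, both on the ball and over all decision sets with bounded $\chi$.

\subsection{Examples}

\begin{exm}[Unstructured]
Take a single group, so $s=1$ and $m=p$. Every convex set is a product with one factor, so $\chi=1$. We recover $\Ot(p\sqrt T)$.
\end{exm}

\begin{exm}[Sparse]
With $m=1$ the bound is $\Ot(\chi\sqrt{spT})$. Here we gain nothing over~\cite{aps12}, and Theorem~\ref{th:low} rules out a polynomial gain on the ball.
\end{exm}

\begin{exm}[Group Sparse]
Lemma~\ref{lem:chi}(a) covers $L_q$ balls, mixed norm balls, hypercubes and all bounded packing polytopes $\{x\ge0:Ax\le b\}$ with $A\ge0$. On these sets the regret falls from $\Ot(\sqrt{smpT})$ to $\Ot(\sqrt{spT}+sm\sqrt T)$. When $sm^2\le p$, the rate for $s$ groups is the same as the rate for $s$ single coordinates. For $s=1$ and $m=\sqrt p$, it falls from $p^{3/4}\sqrt T$ to $\sqrt{pT}$.
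\end{exm}

\begin{exm}[Low-Rank]
For $d\times d$ matrices, consider any Schatten or Ky Fan ball, or any ellipsoid with bounded axis ratio. The regret falls from $\Ot(d^{3/2}\sqrt{sT})$ to $\Ot(sd\sqrt T)$, whatever the singular values of $\theta^*$. On a general body containing a ball of constant radius, Theorem~\ref{th:body} gives $\Ot(sd\sqrt{T/\lambda})$. The subspace exploration bound of~\cite{lmt} is $\Ot(sd^{3/2}\sqrt T/\lambda)$ in that setting.
\end{exm}

\section{Overview of the Analysis}\label{sec:ana}

The analysis rests on two results. In both, $\cA$ is an $S$-slice, $\epsilon\in(0,1]$, and probabilities are conditional on the history before the procedure starts. The first is proved in Appendices~\ref{app:G} and~\ref{app:M}, and the second in Appendix~\ref{app:est}.

\begin{theo}\label{th:loc}
There is a procedure that plays in $\cA$ for at most $C\chi^2L^5\Psi/\epsilon^2$ rounds and returns a support $S'\supseteq S$. With probability at least $1-17p^2Le^{-L}$,
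\[
|S'|\le|S|+96sL^2\qquad\text{and}\qquad\|Q_{S'}\theta^*\|_\cA\le\epsilon.
\]
\end{theo}

\begin{theo}\label{th:est}
Let $S'\supseteq S$ and $D=\dim\ker Q_{S'}$. There is a procedure that plays in $\cA$ for at most $C\chi^2D(D+L)/\epsilon^2$ rounds and returns $\tilde\theta$. With probability at least $1-e^{-L}$, we have $\|\tilde\theta-(I-Q_{S'})\theta^*\|_\cA\le\epsilon$.
\end{theo}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:gap}]
For the analysis, let the algorithm finish its phases after round $T$ with zero noise. A phase fails with probability at most
\[
18p^2Le^{-L}\le18p^2e^{-L/2}\le\delta/(2T).
\]
There are at most $T$ phases. We work on the event that none fails.

Since $|S_k|\le sL$, Step~2 has $D\le97smL^2$. Phase $k$ therefore lasts at most $4^kN$ rounds, where $N=C\chi^2L^5\Psi$. The two theorems give $\|\tilde\theta_k-\theta^*\|_{\cA_k}\le2\epsilon_k$. Thus $\theta^*$ is a valid choice in Step~3, and
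\begin{equation}\label{eq:acc}
\|\hat\theta_k-\theta^*\|_{\cA_k}\le4\epsilon_k.
\end{equation}

Let $x^*$ be an optimal extreme point, and suppose $x^*\in\cA_k$. For all $x\in\cA_k$, \eqref{eq:acc} gives $\ip{x^*-x}{\hat\theta_k}\le4\epsilon_k$. Hence $x^*\in\cA_{k+1}$. For $x\in\cA_{k+1}$ it gives
\[
\ip{x-x^*}{\theta^*}\le\ip{x-x^*}{\hat\theta_k}+4\epsilon_k\le8\epsilon_k.
\]
By induction, $x^*$ always survives, and every point of $\cA_k$ has regret at most $16\epsilon_k$. This also holds for $k=1$, because no point has regret above $2$. If the algorithm commits to an extreme point, that point is $x^*$. Rounds after the last phase contribute at most $8$ in total.

For any $u>0$, the phases with $\epsilon_k\ge u$ contribute at most $\sum_{2^k\le1/u}16N2^k\le32N/u$. The other phases contribute at most $16uT$. Taking $u=\sqrt{N/T}$ proves the first bound of Theorem~\ref{th:main}.

For the bounds in terms of $\omega$, take $s=\lfloor13\omega^2/m\rfloor$, capped at the largest possible order. If this is zero, then $\theta^*=0$ and there is no regret. Otherwise substitute $sm\le13\omega^2$, and in case (M) use $\sqrt{sp}\le sm$.

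Under the gap assumption, $x^*$ is the only extreme point of $\cX$ in $\cA_k$ as soon as $16\epsilon_k<\Delta$. Only phases with $\epsilon_k\ge\Delta/16$ are run, so $R_T\le512N/\Delta+8$.
\end{proof}

\section{Conclusions}

For group sparse and low-rank parameters on decision sets with bounded chord constant, the minimax regret is $(\sqrt{sp}+sm)\sqrt T$ up to logarithms, or $T$ if that is smaller. The ambient dimension is charged once for each active component, and the degrees of freedom enter through a separate term. We have not determined the best dependence on $\chi$, nor the minimax rate over all decision sets.

\appendix
\section*{Appendix}

\section{Definitions and Background}

A random matrix $G$ is \emph{$\nu$-sub-Gaussian}, or has variance proxy $\nu^2$, if $\E e^{\ip{G}{Y}}\le e^{\nu^2\|Y\|_2^2/2}$ for all $Y$. Multiplication by a fixed matrix of operator norm at most one preserves this property. So does concatenating blocks, each of which is $\nu$-sub-Gaussian given the earlier ones. Conditional variance proxies add under summation. A variable with values in $[-2,2]$ has variance proxy $4$ after centering.

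\begin{lemm}\label{lem:sg}
If $G\in\R^{a\times b}$ is $\nu$-sub-Gaussian, then $\|G\|_\op\le5\nu\sqrt{a+b+L}$ with probability at least $1-e^{-L}$.
\end{lemm}
\begin{proof}
Take $1/4$-nets of the two unit spheres, of sizes at most $9^a$ and $9^b$. Then $\|G\|_\op\le2\max u^\top Gv$, with the maximum over the nets. By a union bound, this maximum is at most $\nu\sqrt{2((a+b)\log9+L)}$ with the stated probability.
\end{proof}

The next lemma gives a volumetric spanner~\cite{hk}. We include the known exchange proof~\cite{bmv}.

\begin{lemm}\label{lem:span}
Let $\cZ\subset\R^p$ be nonempty and compact, and let $E$ be a subspace of dimension $D$. There are $z_1,\dots,z_{2D}\in\cZ$ such that $\ip zh^2\le\sum_i\ip{z_i}h^2$ for all $z\in\cZ$ and $h\in E$.
\end{lemm}
\begin{proof}
Project $\cZ$ onto $E$ and work in the span of the projection, which we may assume is nonzero. Choose the points to maximize $\det V$, where $V=\sum_iz_iz_i^\top$. The numbers $z_i^\top V^{-1}z_i$ sum to at most $D$, so one of them is at most $1/2$. Replacing that $z_i$ by $z$ multiplies the determinant by
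\[
(1-z_i^\top V^{-1}z_i)\big(1+z^\top(V-z_iz_i^\top)^{-1}z\big)\ge\tfrac12(1+z^\top V^{-1}z).
\]
Maximality gives $z^\top V^{-1}z\le1$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

We also use three published results.

\begin{lemm}[{\cite[Theorem II.13]{ds}}]\label{lem:ds}
Let $\Gamma$ be an $a\times b$ standard Gaussian matrix and $t>0$. With probability at least $1-e^{-t^2/2}$, $\|\Gamma\|_\op\le\sqrt a+\sqrt b+t$. If $a\le b$, then $\sigma_a(\Gamma)\ge\sqrt b-\sqrt a-t$ with probability at least $1-e^{-t^2/2}$.
\end{lemm}

\begin{lemm}[{\cite{aps11}}, after a linear change of variables]\label{lem:oful}
Let $V_0\succeq I$, and suppose that $\ip{\theta^*}{V_0\theta^*}\le B^2$ for a known $B$. With probability at least $1-\delta$, the OFUL algorithm with regularizer $V_0$ satisfies
\[
R_T\le2\big(B+\sqrt{\beta_T+2\log(1/\delta)}\big)\sqrt{2T\beta_T},\qquad
\beta_T=\log\frac{\det(V_0+\sum_{t\le T}x_tx_t^\top)}{\det V_0}.
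\]
\end{lemm}

\begin{lemm}[{\cite[Theorem 24.2]{ls}}]\label{lem:ls}
Consider the unit ball of $\R^d$ with standard Gaussian noise and $d\le2T$. For every algorithm there is a parameter with $\|\theta^*\|_2^2=d^2/(48T)$ and $\E R_T\ge d\sqrt T/(16\sqrt3)$.
\end{lemm}

\section{Geometry of Norms and Decision Sets}\label{app:geo}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Let $k$ be the order of $\theta^*$. In case (G), rotating the nonzero groups traces out a manifold of dimension $k(m-1)\ge km/2$. In case (M), assume $d_2\ge d_1$, so $d_2\ge2$. Right multiplication by orthogonal matrices traces out a Stiefel manifold of dimension
\[
kd_2-k(k+1)/2\ge k(d_2-1)/2\ge km/8.
\]
The norm $R$ is constant on this manifold. Each of its points $\theta$ therefore satisfies $\theta-\theta^*\in E_r$, and so $R(\theta-\theta^*)\le\psi\|\theta-\theta^*\|_2$. Taking limits gives $R(u)\le\psi\|u\|_2$ on the tangent space $E$ at $\theta^*$. Thus $\psi\Omega_R$ contains the unit ball of $E$, and
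\[
\psi\,w(\Omega_R)\ge\E\|\Pi_E\xi\|_2\ge\sqrt{2\dim E/\pi}\ge\sqrt{km/(4\pi)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chi}]
Fix $x,x',S,g$. Write $P=P_S$, $\bar x=(x+x')/2$ and $z=x-x'$. Note that $Pg=0$.

(a) A convex set invariant under group sign changes is closed under multiplying any group by a number in $[-1,1]$. It therefore contains $Px\pm g(x)$ and $Px'\mp g(x')$. Their averages are $P\bar x\pm g(z)/2$, which serve as $y,y'$. For a product set, use $\bar x\pm g(z)/2$. Each group of these points lies between the corresponding groups of $x$ and $x'$.

A convex set closed under zeroing groups is closed under multiplying groups by numbers in $[0,1]$. Write $g=g_+-g_-$, using the positive and negative parts of the coefficients. Then
\[
y=P\bar x+\tfrac12\big(g_+(x)+g_-(x')\big),\qquad y'=P\bar x+\tfrac12\big(g_-(x)+g_+(x')\big)
\]
are averages of points of $\cX$, and $2(y-y')=g(z)$.

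(b) Every square matrix of operator norm at most one is a convex combination of orthogonal matrices. So $\cX$ is closed under multiplication by such matrices on either side. It contains
\[
Px+Q_Sx=\tfrac12\big(x+(2\Pi_U-I)x(2\Pi_W-I)\big).
\]
If $g(x)=AxB$, it then contains $(\Pi_U\pm A)(Px+Q_Sx)(\Pi_W+B)=Px\pm g(x)$. The same holds for $x'$, and we average as in (a).

In (c) and (d) we take $y,y'$ on the line through $\bar x$ in direction $g(z)$, on which $P$ is constant. It suffices to show that this line meets $\cX$ in a long enough chord.

(c) Write $\cX$ as the image of the unit ball under $u\mapsto x_0+Mu$. Let $u=M^{-1}(\bar x-x_0)$ and $v=M^{-1}z$. The parallelogram law gives $\|u\|_2^2\le1-\|v\|_2^2/4$. Every chord of the unit ball through $u$ thus has length at least $\|v\|_2$. Since $\|M^{-1}g(z)\|_2\le a\|v\|_2$, the required points exist.

(d) By the parallelogram law, $\bar x$ is within $(r_2^2-\|z\|_2^2/4)^{1/2}$ of the center of each ball of radius $r_2$ containing $\cX$. Hence $\cX$ contains the ball of radius $h=\|z\|_2^2/(8r_2)$ about $\bar x$. If $h\ge r_1$, every chord through $\bar x$ has length at least $2h\ge2\sqrt{r_1h}$.

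Suppose $h<r_1$. The set $\cX$ is the $r_1$-neighborhood of the convex set $\cX_0$ of centers of its balls of radius $r_1$. Comparing support functions shows that $\bar x$ is within $r_1-h$ of $\cX_0$. Every chord through $\bar x$ then has length at least $2(r_1^2-(r_1-h)^2)^{1/2}\ge2\sqrt{r_1h}$. In both cases the length is at least $\|z\|_2\sqrt{r_1/(2r_2)}\ge\|g(z)\|_2/\chi$.
\end{proof}

\section{Locating Groups}\label{app:G}

We prove Theorem~\ref{th:loc} in case (G). Let $\cZ=\cA-\cA$. For a sign vector $\xi$, write $\xi x=\sum_j\xi_jx^{(j)}$.

\medskip\noindent\textbf{(1) A design that separates the groups.}
Apply Lemma~\ref{lem:span} with $E=\R^p$ to the set of all $\xi z$ with $z\in\cZ$. It returns points $\xi^iz_i$, $i\le2p$, with $z_i\in\cZ$. For every $z\in\cZ$, every $h$ and every $\xi$,
\[
\ip zh^2=\ip{\xi z}{\xi h}^2\le\sum_i\ip{\xi^iz_i}{\xi h}^2.
\]
Averaging over uniform $\xi$ removes the cross terms:
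\begin{equation}\label{eq:sep}
\|h\|_\cA^2\le\sum_j\sum_{i\le2p}\ip{z_i}{h^{(j)}}^2.
\end{equation}
Put $a_{ij}=\ip{z_i}{\theta^{*(j)}}$. For each $i$ we have $\sum_ja_{ij}^2\le4$.

\medskip\noindent\textbf{(2) The procedure.}
For each power of two $k\le2p$, including $k=1$, set
\[
\tau_k=\epsilon/\sqrt{skL},\qquad N_k=\lceil48\chi^2L/\tau_k^2\rceil.
\]
Draw $\lceil2pL/k\rceil$ indices $i$ independently and uniformly from $\{1,\dots,2p\}$. For each draw, take $N_k$ readings of $\sum_{j\notin S}\xi_jz_i^{(j)}$, with fresh uniform signs in every reading. Let $\hat a_{ij}$ be the average of $\xi_j$ times the reading. Flag the group $j\notin S$ if $|\hat a_{ij}|\ge\tau_k/2$. Return $S$ together with all flagged groups.

There are at most $L$ values of $k$. The number of rounds is therefore at most $C\chi^2L^4sp/\epsilon^2$.

\medskip\noindent\textbf{(3) Correctness.}
By~\eqref{eq:read}, $\xi_j$ times a reading equals $a_{ij}$, plus $\sum_{j'\notin S,\,j'\ne j}\xi_j\xi_{j'}a_{ij'}$, plus noise. The error has conditional variance proxy at most $4+2\chi^2\le6\chi^2$. Hence $|\hat a_{ij}-a_{ij}|<\tau_k/2$ except with probability $2e^{-L}$. There are at most $8pL$ draws and $p$ groups, so all these inequalities hold except with probability $16p^2Le^{-L}$. When they hold, only nonzero groups are flagged, and $|S'|\le|S|+s$.

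Suppose that $j\notin S$ and $\sum_ia_{ij}^2>\epsilon^2/s$. Let $b_1\ge b_2\ge\cdots$ be the numbers $|a_{ij}|$ in decreasing order. Then $\sum_ib_i^2\le\sum_kkb_k^2$, where $k$ ranges over the powers of two. So $b_k>\tau_k$ for some such $k$. At that level, the draws miss the $k$ largest entries with probability at most $e^{-L}$. Otherwise $j$ is flagged.

A union bound shows that, with probability at least $1-17p^2Le^{-L}$, every $j\notin S'$ has $\sum_ia_{ij}^2\le\epsilon^2/s$. At most $s$ groups are nonzero, so~\eqref{eq:sep} gives $\|Q_{S'}\theta^*\|_\cA\le\epsilon$. For later use, it also gives
\begin{equation}\label{eq:fineG}
\|\theta^{*(j)}\|_\cA\le\epsilon/\sqrt s\qquad\text{for all }j\notin S'.
\end{equation}
This completes the proof in case (G).\qed

\section{Locating Singular Subspaces}\label{app:M}

We prove Theorem~\ref{th:loc} in case (M). We first analyze a variant of the noisy power method~\cite{hp} that puts the random starting space back at every step. The analysis needs no spectral gap.

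\subsection{A Power Method for Low-Rank Matrices}

\begin{lemm}\label{lem:power}
Let $1\le r\le m$, and let $\mathbf H$ be a symmetric matrix of size $n\le m$ and rank at most $2r$. Suppose that, given $V$ with orthonormal columns, we can observe $\mathbf HV+G$ with $G$ conditionally $\nu$-sub-Gaussian. Let $F_0$ be the range of an $n\times32rL$ standard Gaussian matrix $\Gamma$. For $t=0,\dots,L$, let $V_t$ be an orthonormal basis of $F_t$, observe $Y_t=\mathbf HV_t+G_t$, and set
\[
F_{t+1}=F_0+\operatorname{range}(Y_t).
\]
Then $\dim F_{L+1}\le96rL^2$. With probability at least $1-6Le^{-L}$,
\[
\|\Pi_{F_{L+1}^\perp}\mathbf H\|_\op\le14\beta,\qquad\text{where }\beta=41\nu L\sqrt m.
\]
\end{lemm}

\begin{proof}
By induction, $\dim F_t\le32rL(t+1)$. This gives the dimension bound, and $\dim F_t\le64rL^2$ for $t\le L$. Assume $\mathbf H\ne0$. Write $\mathbf H=\Phi\Lambda\Phi^\top$, where $\Lambda$ is diagonal and $\Phi$ has at most $2r$ orthonormal columns. We track the matrices $K_t=\Phi^\top\Pi_{F_t}\Phi$.

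\medskip\noindent\textbf{(1) The good event.}
Apply Lemma~\ref{lem:ds} with deviation $\sqrt{2L}$. Except with probability $2e^{-L}$, we have $\Phi^\top\Gamma\Gamma^\top\Phi\succeq8rL\,I$ and $\|\Gamma\|_\op^2\le72mL$. Since $\Pi_{F_t}\succeq\Gamma\Gamma^\top/\|\Gamma\|_\op^2$,
\begin{equation}\label{eq:floor}
K_t\succeq\frac r{9m}I\qquad\text{for all }t.
\end{equation}
By Lemma~\ref{lem:sg}, except with probability $2(L+1)e^{-L}$, every $t\le L$ satisfies
\begin{equation}\label{eq:noise}
\|G_t\|_\op\le\beta,\qquad\|\Phi^\top G_t\|_\op\le5\nu\sqrt{67rL^2}\le\beta\sqrt{r/m}.
\end{equation}

\noindent\textbf{(2) A matrix recursion.}
Let $M=\Phi^\top Y_t$ and $f(x)=x/(x+\beta^2)$. The part of $Y_t$ orthogonal to $\Phi$ is pure noise, so $Y_t^\top Y_t\preceq M^\top M+\beta^2I$. The positive semidefinite matrix $Y_t(M^\top M+\beta^2I)^{-1}Y_t^\top$ therefore has norm at most one. Its range lies in $F_{t+1}$, so it is dominated by $\Pi_{F_{t+1}}$. Hence
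\begin{equation}\label{eq:step}
K_{t+1}\succeq M(M^\top M+\beta^2I)^{-1}M^\top=f(MM^\top).
\end{equation}
Next, $\Lambda\Phi^\top V_t=M-\Phi^\top G_t$. Together with~\eqref{eq:noise}, this gives
\[
\tfrac12\Lambda K_t\Lambda\preceq MM^\top+\frac{r\beta^2}{m}I.
\]
The function $f(x)=1-\beta^2/(x+\beta^2)$ is operator monotone on $[0,\infty)$. It also satisfies $f(x+y)\le f(x)+y/\beta^2$ for scalars $x,y\ge0$. Adding~\eqref{eq:step} to nine times~\eqref{eq:floor} yields
\begin{equation}\label{eq:rec}
10K_{t+1}\succeq f(MM^\top)+\frac rmI\succeq f\Big(MM^\top+\frac{r\beta^2}mI\Big)\succeq f\big(\tfrac12\Lambda K_t\Lambda\big).
\end{equation}

\noindent\textbf{(3) Growth on the large eigenvalues.}
Let $J$ be the diagonal projection onto the indices with $|\Lambda_{ii}|\ge9\beta$. If $K_t\succeq\gamma J$, then $\frac12\Lambda K_t\Lambda\succeq40\beta^2\gamma J$. By~\eqref{eq:rec},
\[
K_{t+1}\succeq\frac{4\gamma}{1+40\gamma}J\succeq\min\{2\gamma,1/20\}J.
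\]
We may start from $\gamma=r/(9m)$, and $2^L\ge m$. Thus $K_L\succeq J/20$.

Let $\Pi=\Pi_{F_{L+1}^\perp}$. Since $\Pi Y_L=0$, we have $\|\Pi\mathbf HV_L\|_\op\le\beta$. Equivalently, $\Pi\Phi\Lambda K_L\Lambda\Phi^\top\Pi\preceq\beta^2I$. It follows that $\|\Pi\Phi\Lambda J\|_\op\le\sqrt{20}\beta$. The remaining eigenvalues contribute at most $9\beta$, and $\sqrt{20}+9<14$.
\end{proof}

\subsection{Matrix Products from Readings}

Write $S=(U,W)$ and $H=Q_S\theta^*$. In orthonormal bases of $U^\perp$ and $W^\perp$, regard $H$ as an $n_1\times n_2$ matrix. Its rank is at most $r=\min\{s,n_1,n_2\}$. If $r=0$, return $S$. Otherwise define
\[
\alpha=\frac1r\max_{z\in\cA-\cA}\sum_{i\le r}\sigma_i(Q_Sz).
\]
By von Neumann's trace inequality,
\begin{equation}\label{eq:vn}
\|H'\|_\cA\le r\alpha\|H'\|_\op\qquad\text{whenever }H'=Q_SH'\text{ and }\operatorname{rank}H'\le r.
\end{equation}
If $\alpha=0$, return $S$. Otherwise choose $\nu$ so that $\beta=41\nu L\sqrt m$ satisfies $14r\alpha\beta=\epsilon$.

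\medskip\noindent\textbf{(1) Measuring with partial isometries.}
Let $z$ attain the maximum defining $\alpha$. Let $(\sigma_i,u_i,v_i)$, $i\le r$, be the leading singular triples of $Q_Sz$, with $u_i\in U^\perp$ and $v_i\in W^\perp$. Let $A$ and $B$ have orthonormal columns $a_1,\dots,a_r\in U^\perp$ and $b_1,\dots,b_r\in W^\perp$. For a cyclic shift $\pi$ of $\{1,\dots,r\}$, the map
\[
g(x)=\Big(\sum_ia_iu_{\pi(i)}^\top\Big)\,x\,\Big(\sum_iv_{\pi(i)}b_i^\top\Big)
\]
is a mask off $S$, and $g(z)=\sum_i\sigma_{\pi(i)}a_ib_i^\top$. For uniform $\pi$, the mean of $g(z)$ is $\alpha AB^\top$, and $|\ip{g(z)}{\theta^*}|\le2$. A reading of $g(z)$ thus has mean $\alpha\ip{A}{HB}$ and an error with variance proxy $6\chi^2$.

\medskip\noindent\textbf{(2) Estimating $HB$.}
Let $h$ range over the rows of a Sylvester--Hadamard matrix whose order lies in $[r,2r)$, and let $q$ range over the residues modulo $n_1$. Let $A_{q,h}$ have $i$th column $h_i\mathbf e_{i+q}$, with indices taken modulo $n_1$. There are at most $2rm$ such matrices, and each has orthonormal columns. Orthogonality of the Hadamard columns gives
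\[
\operatorname*{average}_{q,h}\ \ip{A_{q,h}}{Y}A_{q,h}=Y/n_1\qquad\text{for all }Y\in\R^{n_1\times r}.
\]
Use these matrices equally often in $N$ readings $o_1,\dots,o_N$, and call the $t$th matrix $A_t$. The estimate $\frac{n_1}{\alpha N}\sum_to_tA_t$ has mean $HB$. The inner product of its error with a fixed $Y$ has variance proxy
\[
6\chi^2\frac{n_1^2}{\alpha^2N^2}\sum_t\ip{A_t}{Y}^2=\frac{6\chi^2n_1}{\alpha^2N}\|Y\|_2^2.
\]
The error is therefore $\nu$-sub-Gaussian for some
\[
N\le\frac{6\chi^2m}{\alpha^2\nu^2}+2rm\le C\chi^2L^2r^2m^2/\epsilon^2.
\]
Products with $H^\top$ are obtained in the same way. A block with fewer than $r$ columns is completed to $r$ orthonormal columns, and the extra output is discarded.

\medskip\noindent\textbf{(3) Running the power method.}
Apply Lemma~\ref{lem:power} to
\[
\mathbf H=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix}.
\]
If $V$ has upper part $V'$ and lower part $V''$, we need $HV''$ and $H^\top V'$. Write $V''=BZ$, where $B$ is an orthonormal basis of the range of $V''$ and $\|Z\|_\op\le1$. Estimate $HB$ in blocks of $r$ columns and multiply by $Z$. Treat $V'$ in the same way. The combined error is conditionally $\nu$-sub-Gaussian. Each of the $L+1$ iterations needs $O(L^2)$ blocks, so the total number of rounds is at most $C\chi^2L^5s^2m^2/\epsilon^2$.

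Let $U_1\subseteq U^\perp$ and $W_1\subseteq W^\perp$ be the projections of $F_{L+1}$ onto the two factors. Return $S'=(U+U_1,W+W_1)$, whose size is at most $|S|+96sL^2$. If $u\perp U_1$ then $(u,0)\perp F_{L+1}$, and similarly on the other side. Lemma~\ref{lem:power} therefore gives
\begin{equation}\label{eq:fineM}
\max\big\{\|\Pi_{U_1^\perp}H\|_\op,\ \|H\Pi_{W_1^\perp}\|_\op\big\}\le14\beta=\frac{\epsilon}{r\alpha}.
\end{equation}
Applying~\eqref{eq:vn} to $Q_{S'}\theta^*=\Pi_{U_1^\perp}H\Pi_{W_1^\perp}$ completes the proof.\qed

\section{Estimation on the Located Subspace}\label{app:est}

\begin{proof}[Proof of Theorem~\ref{th:est}]
Let $E=\ker Q_{S'}$ and $\theta_E=(I-Q_{S'})\theta^*\in E$. If $D=0$, return zero. Otherwise take $z_1,\dots,z_{2D}\in\cA-\cA$ from Lemma~\ref{lem:span}.

Write $z_i=x-x'$ with $x,x'\in\cA$. Play $x$ and $x'$, take the difference of the losses, and subtract a reading of $Q_{S'}z_i$. This reading is available because $Q_{S'}$ is a mask off $S$. These four rounds produce $\ip{z_i}{\theta_E}$ with an error of variance proxy $2+2\chi^2\le4\chi^2$.

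Average $N=\lceil100\chi^2(2D+1+L)/\epsilon^2\rceil$ repetitions for each $i$. By Lemma~\ref{lem:sg}, the vector of averaged errors has Euclidean norm at most $\epsilon$ with probability at least $1-e^{-L}$. Let $\tilde\theta\in E$ be a least squares fit to the averages. Its fitted error is an orthogonal projection of that vector. Hence
\[
\|\tilde\theta-\theta_E\|_\cA^2\le\sum_i\ip{z_i}{\tilde\theta-\theta_E}^2\le\epsilon^2.\qedhere
\]
\end{proof}

\section{General Convex Bodies}\label{app:body}

\begin{proof}[Proof of Theorem~\ref{th:body}]
We follow the two-stage scheme of~\cite{jwwn}, with our search as the first stage. Put $N=\Psi/\rho^2$. If $T<N$, the claim follows from $R_T\le2T$. Assume $T\ge N$ and fix $u\in(0,1]$.

\medskip\noindent\textbf{(1) Search.}
The inscribed ball has chord constant $1$ and seminorm $2\rho\|\cdot\|_2$. Run Theorem~\ref{th:loc} on this ball, with empty $S$ and $\epsilon=\rho u$. This costs regret at most $CL^5N/u^2$ and fails with probability at most $\delta/2$. Write $Q=Q_{S'}$. We claim that, on success,
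\[
\|Q\theta^*\|_2\le\zeta:=\min\{u,u^2/\lambda\}.
\]
The first bound is the conclusion of Theorem~\ref{th:loc}. For the second, let $\lambda>0$.

In case (G), a missed nonzero group forces $u\ge\lambda$ by~\eqref{eq:fineG}, and then $u\le u^2/\lambda$. If no nonzero group is missed, $Q\theta^*=0$.

In case (M), we have $r=s$ and $\alpha=2\rho/\sqrt s$, so both norms in~\eqref{eq:fineM} are at most $u/\sqrt s$. Using the pseudoinverse, write
\[
Q\theta^*=(\Pi_{U_1^\perp}\theta^*)\,(\theta^*)^+\,(\theta^*\Pi_{W_1^\perp}).
\]
This matrix has rank at most $s$ and operator norm at most $u^2/(\lambda\sqrt s)$, which proves the claim.

\medskip\noindent\textbf{(2) Optimism.}
Put $D=96smL^2$, so that $\dim\ker Q\le D$. Run Lemma~\ref{lem:oful} on $\cX$ with confidence $\delta/2$ and
\[
V_0=I+(T/D)Q,\qquad B=1+\zeta\sqrt{T/D}.
\]
Hadamard's inequality in an eigenbasis of $Q$ gives $\beta_T\le D\log(1+T)+D\le2DL$. This stage has regret at most $C(DL\sqrt T+\zeta T\sqrt L)$.

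The total regret is at most $CL^5(N/u^2+\sqrt{NT}+\zeta T)$. Take $u=(\lambda N/T)^{1/4}$ or $u=(N/T)^{1/3}$, according to which branch of the stated bound is smaller. Both branches are at least $\sqrt{NT}$, so the theorem follows.
\end{proof}

\section{Lower Bound}\label{app:low}

\begin{proof}[Proof of Theorem~\ref{th:low}]
The vectors of order at most $s$ contain a subspace of dimension $D\ge sm/2$: fix $s$ groups, or fix $s$ rows or columns of the greater length. Apply Lemma~\ref{lem:ls} to a subspace of it with dimension $\min\{D,\lfloor\sqrt T\rfloor\}$. Projecting decisions onto that subspace does not change their losses. This gives the lower bound $c\min\{T,sm\sqrt T\}$.

It remains to prove the bound $c\min\{T,\sqrt{spT}\}$. If $p<64s$, it follows from the previous one, so assume $p\ge64s$. We use the Bernoulli prior argument of~\cite{acd}. Put each coordinate in a set $I$ independently with probability $q=s/(8p)$, and let
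\[
\theta^*=-a\mathbf 1_I,\qquad a=\min\big\{\sqrt{p/(8T)},\,1/\sqrt s\big\}.
\]
When $|I|\le s$, this parameter satisfies Assumption~\ref{as:theta} for both kinds of structure.

Let $N_i=\sum_tx_{t,i}^2$. Suppose that $1\le k=|I|\le s$, and put $x^*=\mathbf 1_I/\sqrt k$. The regret of $x$ is
\[
a\sqrt k(1-\ip x{x^*})\ge\tfrac12a\sqrt k\,\|x-x^*\|_2^2.
\]
If $i\in I$ and $N_i\le T/(4s)$, the triangle inequality gives $\sum_t(x_{t,i}-k^{-1/2})^2\ge T/(4k)$. Therefore
\begin{equation}\label{eq:count}
R_T\ge\frac{aT}{8\sqrt s}\,\big|\{i\in I:N_i\le T/(4s)\}\big|.
\end{equation}

Let $n_i=\E[N_i\mid i\notin I]$. Since $\sum_iN_i\le T$, we have $\sum_in_i\le T/(1-q)\le2T$. Consider the joint law of $I\setminus\{i\}$ and the history. The relative entropy of this law given $i\notin I$, with respect to the law given $i\in I$, is $a^2n_i/2$. By the inequalities of Markov and Pinsker,
\[
\Pr\big(N_i>T/(4s)\mid i\in I\big)\le4sn_i/T+\tfrac a2\sqrt{n_i}.
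\]
The average of the right side over $i$ is at most $1/8+1/4$. Markov's inequality also gives $\Pr(|I|>s\mid i\in I)\le pq/s=1/8$. Taking expectations in~\eqref{eq:count},
\[
\E\big[R_T\mathbf 1\{|I|\le s\}\big]\ge\frac{aT}{8\sqrt s}\cdot pq\cdot\frac12=\frac{aT\sqrt s}{128}.
\]
Some $I$ with $|I|\le s$ has at least this expected regret, which is of the required order.
\end{proof}

\end{document}
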